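# A Short Proof of the Uniform in Bandwidth Rates for Conditional U-statistics Adaptive to Intrinsic Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract**

*Bouzebda, El-hadjali and Ferfache (Sankhyā A **85**, 2023) bounded the fluctuations of the U-process behind Stute's conditional U-statistics, uniformly in the location, the bandwidth and a VC-type class of functions, at a rate governed by the volume dimension of the design. We give a short proof of their result in both the bounded and the unbounded case. It rests on one inequality for U-processes with a quadratic offset, which we prove in full. We use neither the Hoeffding decomposition, nor Talagrand's inequality, nor any quoted bound for empirical processes or canonical U-processes. The only imported fact is that a single real-valued U-statistic is a reverse martingale, with the resulting maximal inequality and strong law. Uniform in bandwidth consistency of the estimator follows as a corollary.*

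**Keywords.** Conditional U-processes, kernel estimation, volume dimension, VC-classes, offset symmetrization.

## 1 Introduction

Conditional U-statistics, due to Stute (1991), extend Nadaraya–Watson regression to functions of several responses. Let $Z_i=(X_i,Y_i)$, $i\ge1$, be i.i.d. in $\mathbb R^d\times\mathbb R^q$. Fix $m\ge 1$ and put $\mathbf X=(X_1,\dots,X_m)$, $\mathbf Y=(Y_1,\dots,Y_m)$. The target is
$$r^{(m)}(\varphi,\mathbf t)=\mathbb E(\varphi(\mathbf Y)\mid \mathbf X=\mathbf t),\qquad \mathbf t\in\mathbb R^{dm}.$$
Let $I(k,n)$ be the set of $k$-tuples of distinct elements of $\{1,\dots,n\}$. For a function $f$ of $k$ observations, not necessarily symmetric, write
$$U_n^{(k)}f=\frac{(n-k)!}{n!}\sum_{\mathbf i\in I(k,n)}f(Z_{i_1},\dots,Z_{i_k}).$$
Given a kernel $K$ on $\mathbb R^d$, set $K_h=h^{-d}K(\cdot/h)$ and
$$G_{g,h,\mathbf t}(\mathbf x,\mathbf y)=g(\mathbf y)\prod_{j=1}^mK_h(t_j-x_j),\qquad U_n(g,h,\mathbf t)=U_n^{(m)}G_{g,h,\mathbf t}.$$
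Stute's estimator is $\widehat r_n^{(m)}(\varphi,\mathbf t;h)=U_n(\varphi,h,\mathbf t)/U_n(1,h,\mathbf t)$, with any convention when the denominator vanishes.

Sen (1994) obtained rates that are uniform in $\mathbf t$. Data-driven bandwidths call for uniformity in $h$ as well. This was established by Einmahl and Mason (2005) for $m=1$ and by Dony and Mason (2008) for general $m$. In density estimation, Kim et al. (2019) showed that the rate on a set $\mathbb X\subset\mathbb R^d$ is controlled by the *volume dimension*
$$d_{\rm vol}=\sup\Big\{\nu\ge0:\ \limsup_{r\to0}\,\sup_{x\in\mathbb X}r^{-\nu}\,\mathbb P(\|X_1-x\|<r)<\infty\Big\}.$$
Bouzebda et al. (2023, Theorems 2.5 and 2.6) brought these two lines of work together.

Their proof follows that of Dony and Mason, and we know of no simpler one in the literature. It starts from the Hoeffding decomposition. The linear term requires Talagrand's inequality and a local moment bound. The canonical terms require a maximal inequality, a moment inequality and an exponential inequality for degenerate U-processes. In the unbounded case the analysis is repeated after truncation, and the remainder needs a separate summability argument.

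The purpose of this paper is to replace all of these tools by one elementary inequality, Proposition 4.2. The stated rate is that of an average over $\lfloor n/m\rfloor$ independent blocks, so no decomposition is needed. Subtracting a quadratic term before symmetrizing brings in the variance without Talagrand's inequality. The truncation remainder is handled by the strong law.

The devices we combine are known.

- Averaging over blocks is due to Hoeffding (1963). For its use with suprema, see Clémençon et al. (2008) and Minsker and Yao (2026).
- Manole and Ramdas (2023) use reverse martingales to make such bounds uniform in the sample size.
- Symmetrization and chaining with a quadratic offset come from Liang et al. (2015), the work closest to our key inequality. Related symmetrizations appear in Panchenko (2003) and Zhivotovskiy and Hanneke (2018).
- Controlling all links of a chain by one random variable goes back to Garsia et al. (1970).

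For $m=1$ and bounded VC-subgraph classes, Portier (2026) also obtains uniform in bandwidth bounds by elementary symmetrization. His complexity term is of order $\log n$, whereas $|\log h|\vee\log\log n$ is needed here. Our contribution is a form of the offset inequality that gives this smaller term for U-processes with unbounded envelopes, and the short derivation of the theorems from it.

Section 2 states the results and compares them with those of Bouzebda et al. (2023). Section 3 contains concluding remarks. All proofs are in Section 4, and the one classical theorem they use is recalled in the Appendix.

## 2 Main Results

A class $\mathcal H$ of Borel functions with a finite Borel envelope $H$ is of *VC-type*, with characteristics $A,V\ge1$, if the following holds. For every probability measure $Q$ with $QH^2<\infty$ and every $0<\eta\le1$, the class is covered by at most $(A/\eta)^V$ closed $L_2(Q)$-balls of radius $\eta\|H\|_{L_2(Q)}$. We take the centres in $\mathcal H$, which costs at most a factor $2$ in $A$.

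Throughout, $\mathscr F$ is a class of functions on $\mathbb R^{qm}$ such that:

**(F.i)** every member of $\mathscr F$ is the pointwise limit of a sequence from a fixed countable subclass;

**(F.ii)** $\mathscr F$ has a finite Borel envelope $F$;

**(F.iii)** $\mathscr F$ is of VC-type for this envelope.

We also fix a Borel set $\mathbb X\subset\mathbb R^d$, a Borel kernel $K$ with $|K|\le\kappa$, and $\nu\in[0,d]$, subject to two standing assumptions.

**Assumption 1.** There is $D<\infty$ such that $\mathbb P(\|X_1-x\|<r)\le Dr^\nu$ for all $x\in\mathbb X$ and $r>0$. Moreover, either $\nu=0$ or
$$\int_1^\infty r^{\nu-1}\psi(r)\,dr<\infty,\qquad\text{where }\ \psi(r)=\sup_{\|u\|\ge r}K^2(u).$$

**Assumption 2.** The class $\mathscr K=\{K((t-\cdot)/h):t\in\mathbb X,\ h>0\}$ is of VC-type with envelope $\kappa$.

**Remark 2.1.** The hypotheses of Bouzebda et al. (2023) give these assumptions with $\nu=d_{\rm vol}-\varepsilon$.

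- For $\varepsilon>0$ the ball bound follows from the definition of $d_{\rm vol}$, and for $\nu=0$ it is trivial. For $\varepsilon=0$ it is their Assumption 3, read at the exponent $d_{\rm vol}$ as in Kim et al. (2019).
- Their integrability condition, taken for $K^2$ as in Kim et al. (2019), implies ours because $\nu\le d_{\rm vol}$. They work with $d_{\rm vol}\le d$, which is automatic when $\mathbb P(X_1\in\mathbb X)>0$.
- They impose Assumption 2 for $h\ge l_n$, where $l_n\to0$, with fixed characteristics. This is equivalent to our version, since any finite packing of $\mathscr K$ lies in one of their classes.
- Suprema over all of $\mathbb R^{dm}$ correspond to $\mathbb X=\mathbb R^d$.

Their lower bound on the mass of balls (Assumption 4) is not needed.

Put
$$\Delta_n(h)=\sup_{g\in\mathscr F}\ \sup_{\mathbf t\in\mathbb X^m}|U_n(g,h,\mathbf t)-\mathbb EU_n(g,h,\mathbf t)|.$$

**Theorem 2.2.** *Suppose that $F\le M<\infty$. For every $B>0$ there is a constant $\mathfrak C_1$ with the following property. If $n\ge m$, $l>0$ and $\delta\in(0,1)$ satisfy*
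$$L:=(\log(1/l))_++\log(2/\delta)\le Bnl^\nu, \tag{2.1}$$
*then, with probability at least $1-\delta$,*
$$\sup_{h\ge l}\Delta_n(h)\le\mathfrak C_1\sqrt{\frac{L}{n\,l^{m(2d-\nu)}}}.$$

The choice $l=l_n=c(\log n/n)^{1/(dm)}$ gives Theorem 2.5 of Bouzebda et al. (2023), whose $\limsup$ hypothesis supplies $B$. Given $B$, our constant does not depend on $n$, $l$ or $\delta$.

**Theorem 2.3.** *Suppose either that*
$$\mu_p:=\sup_{\mathbf x}\mathbb E(F^p(\mathbf Y)\mid\mathbf X=\mathbf x)<\infty\quad\text{for some }2<p<\infty,$$
*or that $F\le M<\infty$, in which case set $p=\infty$. Let $c>0$ and $a_n=c(\log n/n)^{(1-2/p)/(dm)}$. There is a nonrandom $\mathfrak C_2<\infty$ such that, almost surely,*
$$\limsup_{n\to\infty}\ \sup_{a_n\le h\le1}\frac{\sqrt{nh^{m(2d-\nu)}}\ \Delta_n(h)}{\sqrt{|\log h|\vee\log\log n}}\le\mathfrak C_2.$$

For $p<\infty$ this gives Theorem 2.6 of Bouzebda et al. (2023). For $d=\nu=1$ it also contains Theorems 1 and 2 of Dony and Mason (2008).

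To pass to the estimator, we add the conditions under which Bouzebda et al. (2023, Theorem 2.7) control the bias. Let $\mathbf I\subset\mathbb X$ be a compact rectangle lying in the interior of a compact rectangle $\mathbf J$.

**Corollary 2.4.** *Let the hypotheses of Theorem 2.3 hold with $\nu=d$, and let $K$ be integrable with $\int K=1$. Suppose that $X_1$ has a bounded density $f_X$ that is continuous and positive at each point of $\mathbf I$. With $\widetilde f(\mathbf t)=\prod_jf_X(t_j)$, suppose that $\{r^{(m)}(\varphi,\cdot)\widetilde f:\varphi\in\mathscr F\}$ is uniformly equicontinuous on $\mathbf J^m$. Let $0<\widetilde a_n\le b_n\to0$, where*
$$\widetilde a_n\ge a_n\ \text{ if }p<\infty,\qquad n\widetilde a_n^{\,d}/\log n\to\infty\ \text{ if }p=\infty.$$
*Then, almost surely,*
$$\sup_{\widetilde a_n\le h\le b_n}\ \sup_{\varphi\in\mathscr F}\ \sup_{\mathbf t\in\mathbf I^m}|\widehat r_n^{(m)}(\varphi,\mathbf t;h)-r^{(m)}(\varphi,\mathbf t)|\to0.$$

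**Remark 2.5.** In the bounded case, Corollary 2.9 of Bouzebda et al. (2023) assumes $\widetilde a_n\ge l_n$ and $n\widetilde a_n/\log n\to\infty$. These conditions imply ours if $m\ge2$ or $d=1$. When $m=1$ and $d\ge2$ they are not sufficient, so the exponent $d$ has to be inserted.

To see this, let $X_1$ and $Y_1$ be independent and uniform on $[-1,2]^d$ and $[-1,1]$. Take $\varphi=\operatorname{sign}$, $K=\mathbf 1_{[-1/2,1/2]^d}$, $\mathbf I=[0,1]^d$ and $h=(\log n/n)^{1/d}$. Among $\lfloor1/h\rfloor^d$ non-overlapping cubes of side $h$ in $\mathbf I$, let $S_n$ count those containing exactly one observation. Then $\mathbb ES_n\sim3^{-d}n^{1-3^{-d}}\to\infty$ and $\mathbb ES_n(S_n-1)\le(1+o(1))(\mathbb ES_n)^2$, so $\mathbb P(S_n>0)\to1$. At the centre of such a cube $|\widehat r^{(1)}_n|=1$, whereas $r^{(1)}=0$.

## 3 Concluding Remarks

The geometry of the design enters Theorems 2.2 and 2.3 only through the second moment bound (4.2) below. Apart from that bound, the proofs use only covering numbers, so they need no density and no compact support for $K$. Since Corollary 2.4 is uniform in $h$, it covers every data-driven bandwidth with values in $[\widetilde a_n,b_n]$. We do not revisit the application to censored data, which Bouzebda et al. (2023) derive from the uncensored results and the law of the iterated logarithm for the Kaplan–Meier estimator.

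## 4 Mathematical Developments

We write $U_n=U_n^{(m)}$, and $Pf$ for the expectation of $f$ at independent observations. The letter $C$ denotes nonrandom constants that may change from line to line. They depend only on the constants in the hypotheses.

### 4.1 Preliminaries

*Measurability.* By (F.i) and dominated convergence, $\Delta_n(h)$ is unchanged when $\mathscr F$ is replaced by its countable subclass. Every class below is then a countable union of jointly Borel families indexed by Borel subsets of Euclidean spaces. We assume this also in Proposition 4.2. The suprema that occur are therefore universally measurable, and we work with completed probability spaces.

*Covering numbers.* The VC-type property passes to subclasses and finite unions. It also passes to images under maps $\Phi$ satisfying $|\Phi f|\le b|f|$ and $|\Phi f-\Phi f'|\le b|f-f'|$ pointwise, with new envelope $bH$. Finally, it passes to products with a VC-type class of constant envelope $\kappa$. For this, use
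$$|fw-f'w'|\le\kappa|f-f'|+H|w-w'|$$
and take nets in $L_2(Q)$ and $L_2(H^2Q/QH^2)$. In particular,
$$\mathcal G=\{f_{g,h,\mathbf t}:=h^{dm}G_{g,h,\mathbf t}:\ g\in\mathscr F,\ h>0,\ \mathbf t\in\mathbb X^m\} \tag{4.1}$$
is of VC-type with envelope $\kappa^mF$.

*Second moments.* For $t\in\mathbb X$ and $h>0$, splitting $\mathbb R^d$ into dyadic shells around $t$ gives
$$\mathbb EK^2\Big(\frac{t-X_1}h\Big)\le Dh^\nu\Big(\kappa^2+\sum_{j\ge0}2^{(j+1)\nu}\psi(2^j)\Big).$$
If $\nu>0$, the series converges by Assumption 1, since $\psi$ is nonincreasing. If $\nu=0$, we use $K^2\le\kappa^2$ instead. In both theorems $\mathbb E(F^2(\mathbf Y)\mid\mathbf X)$ is bounded. By the independence of the $X_j$, we obtain
$$\mathbb EK^2\Big(\frac{t-X_1}h\Big)\le Ch^\nu,\qquad Pf_{g,h,\mathbf t}^2\le Ch^{m\nu}. \tag{4.2}$$

### 4.2 An Offset Inequality

**Lemma 4.1.** *Let $\emptyset\ne T\subset\mathbb R^N$ and $\Lambda,V\ge1$. Suppose that for each integer $k\ge0$ there is a set $T_k$ of at most $(\Lambda2^k)^V$ points such that every point of $T$ is within Euclidean distance $2^{-k}$ of $T_k$. If $\sigma$ is uniform on $\{-1,1\}^N$, then*
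$$\mathbb E\exp\Big(\frac1{2V}\sup_{s\in T}\big(\langle\sigma,s\rangle-\|s\|^2\big)\Big)\le2e^5\Lambda^2.$$

*Proof.* Let $E_0=T_0$. For $k\ge1$, let $E_k$ consist of the vectors of norm at most $3$ in $2^k(T_k-T_{k-1})$. Thus $|E_k|\le\Lambda^{2V}4^{kV}$. Put
$$S=\sum_{k\ge0}8^{-kV}\sum_{u\in E_k}\exp\big(\langle\sigma,u\rangle-\|u\|^2/2\big).$$
Since $\cosh x\le e^{x^2/2}$, each exponential has mean at most $1$, and so $\mathbb ES\le2\Lambda^{2V}$. Each term of $S$ is at most $S$, that is,
$$\langle\sigma,u\rangle\le\|u\|^2/2+\log S+kV\log8,\qquad u\in E_k.$$
Given $s\in T$, choose $s_k\in T_k$ with $\|s-s_k\|\le2^{-k}$. Then $s=\sum_{k\ge0}2^{-k}u_k$, where $u_0=s_0$ and $u_k=2^k(s_k-s_{k-1})\in E_k$. Summing the last display with weights $2^{-k}$, and using $\|s_0\|^2/2\le\|s\|^2+1$, we get
$$\langle\sigma,s\rangle\le\|s\|^2+1+\tfrac92+2\log S+2V\log8\le\|s\|^2+2\log S+10V.$$
The expectation in the lemma is therefore at most $e^5\,\mathbb ES^{1/V}\le e^5(\mathbb ES)^{1/V}\le2e^5\Lambda^2$. $\square$

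**Proposition 4.2.** *Let $\mathcal H$ be a VC-type class of functions of $m$ observations, with characteristics $A,V$ and envelope $H$, where $PH^2<\infty$. For $n\ge m$ and $\lambda,x>0$, put*
$$\rho=C_0\,\frac{x+\log(2+n\lambda^2PH^2)}{n\lambda}.$$
*For a suitable $C_0=C_0(A,V,m)$, each of the following holds with probability at least $1-e^{-x}$.*

*(a) For all $k\ge n$ and $f\in\mathcal H$,*
$$|U_kf-Pf|\le\lambda(U_kf^2+Pf^2)+\rho.$$

*(b) Provided that $4\lambda\sup_{f\in\mathcal H}\|f\|_\infty\le1$, for all $k\ge n$ and $f\in\mathcal H$,*
$$|U_kf-Pf|\le8\lambda Pf^2+\rho.$$

*Proof.* (a) Replacing $\mathcal H$ by $\lambda\mathcal H\cup(-\lambda\mathcal H)$, we may take $\lambda=1$ and drop the absolute value. Let $N=\lfloor n/m\rfloor$ and cut $Z_1,\dots,Z_{mN}$ into consecutive blocks $W_1,\dots,W_N$ of length $m$. Define
$$\xi(Z_1,\dots,Z_{mN})=\sup_{f\in\mathcal H}\exp\Big(\frac1{4V}\sum_{i=1}^N\big[f(W_i)-f^2(W_i)-Pf-Pf^2\big]\Big).$$

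We first bound $\mathbb E\xi$. Let $(W_i')$ be an independent copy of $(W_i)$, and put $s^f_i=(f(W_i)-f(W_i'))/2$. Then
$$f(W_i)-f^2(W_i)-f(W_i')-f^2(W_i')\le2\big(s_i^f-(s_i^f)^2\big).$$
Exchanging $W_i$ and $W_i'$ preserves the joint law and changes the sign of $s_i^f$ for every $f$. Jensen's inequality with respect to $(W_i')$ therefore gives
$$\mathbb E\xi\le\mathbb E\exp\Big(\frac1{2V}\sup_{f\in\mathcal H}\big(\langle\sigma,s^f\rangle-\|s^f\|^2\big)\Big),$$
where $\sigma$ is an independent uniform sign vector.

Condition on the $2N$ blocks and let $Q$ be their empirical measure. We have $\|s^f-s^{f'}\|^2\le N\,Q(f-f')^2$. Hence Lemma 4.1 applies to $T=\{s^f:f\in\mathcal H\}$ with $\Lambda^2=A^2(1+N\,QH^2)$. Integrating over the blocks,
$$\mathbb E\xi\le2e^5A^2(1+N\,PH^2). \tag{4.3}$$

Now let $k\ge n$. For fixed $f$, average the sum in the definition of $\xi$ over all ordered choices of $mN$ distinct observations among the first $k$. The result is $N(U_kf-U_kf^2-Pf-Pf^2)$. By convexity of the exponential,
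$$\sup_{f\in\mathcal H}\exp\Big(\frac N{4V}\big(U_kf-U_kf^2-Pf-Pf^2\big)\Big)\le U_k^{(mN)}\xi.$$
By Theorem A.1, with probability at least $1-e^{-x}$ the right side is at most $e^x\mathbb E\xi$ for all $k\ge n$. Taking logarithms and using (4.3) and $N\ge n/(2m)$ proves (a).

(b) Consider the functions $w=\pm\lambda f+4\lambda^2f^2$, $f\in\mathcal H$. The maps $u\mapsto\pm u+4u^2$ are $3$-Lipschitz on $[-1/4,1/4]$, so these functions form a VC-type class with envelope $3\lambda H$. Also $w^2\le4\lambda^2f^2$. Apply (a) to this class with parameter $1$. After enlarging $C_0$, we get
$$\pm\lambda(U_kf-Pf)+4\lambda^2(U_kf^2-Pf^2)\le4\lambda^2(U_kf^2+Pf^2)+\lambda\rho.$$
The terms in $U_kf^2$ cancel, and division by $\lambda$ gives (b). $\square$

### 4.3 Proof of Theorem 2.2: the Bounded Case

We first bound $U_nf^2$ for $f\in\mathcal G$. Apply Proposition 4.2(b) in degree one to the squares of the members of $\mathscr K$, with $\lambda=1/(4\kappa^2)$ and $x=\log(2/\delta)$. By (4.2), with probability at least $1-\delta/2$, for all $t\in\mathbb X$ and $h\ge l$,
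$$\frac1n\sum_{i=1}^nK^2\Big(\frac{t-X_i}h\Big)\le C\Big(h^\nu+\frac{L+\log n}n\Big)\le Ch^\nu.$$
The last step uses (2.1) and $\log n=\log(nl^\nu)+\nu\log(1/l)\le nl^\nu+\nu L$.

For nonnegative functions $w_1,\dots,w_j$ of one observation and $j\le m\le n$, adding the tuples with repeated indices shows that
$$U_n^{(j)}(w_1\otimes\dots\otimes w_j)\le m^m\prod_{r=1}^jU_n^{(1)}w_r. \tag{4.4}$$
Since $|g|\le M$, it follows that $U_nf_{g,h,\mathbf t}^2\le Ch^{m\nu}$ for all $g$, $\mathbf t$ and $h\ge l$ on the event above.

Next apply Proposition 4.2(a) to $\mathcal G$ with the same $x$ and $\lambda=\sqrt{L/(nl^{m\nu})}$. Since $n\lambda^2=Ll^{-m\nu}$ and $L\ge\log2$, we have $\rho\le CL/(n\lambda)=C\lambda l^{m\nu}$. Thus, with probability at least $1-\delta$, for all $h\ge l$,
$$\Delta_n(h)\le C\lambda h^{-dm}(h^{m\nu}+l^{m\nu})\le C\lambda\,l^{m(\nu-d)}=C\sqrt{\frac L{n\,l^{m(2d-\nu)}}},$$
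where we used $\nu\le d$. $\square$

### 4.4 Proof of Theorem 2.3: the Unbounded Case

Let $H=\kappa^mF$. For each large integer $\ell$ and each $\lambda\in\{1,2^{-1},\dots,2^{-\ell}\}$, apply Proposition 4.2(b) to the class $\{f\mathbf 1\{4\lambda H\le1\}:f\in\mathcal G\}$, with sample size $2^\ell$ and $x=3\log\ell$. The exceptional probabilities are summable, because $\sum_\ell(\ell+1)\ell^{-3}<\infty$.

Given $n$, choose $\ell$ with $2^\ell\le n<2^{\ell+1}$. By the Borel–Cantelli lemma, almost surely for all large $n$,
$$|U_nf-Pf|\le8\lambda Pf^2+C\,\frac{\log\log n+\log(2+n\lambda^2)}{n\lambda}+(U_n+P)\big(H\mathbf 1\{4\lambda H>1\}\big) \tag{4.5}$$
for every $f\in\mathcal G$ and every integer power of two $\lambda\in[1/n,1]$.

Let $f=f_{g,h,\mathbf t}$ with $a_n\le h\le1$, and put
$$L=|\log h|\vee\log\log n,\qquad \tau=h^{m\nu},\qquad\lambda_0=\sqrt{L/(n\tau)}.$$
For large $n$, uniformly in $h$,
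$$1\le L\le C\log n,\qquad c^{dm}\Big(\frac{\log n}n\Big)^{1-2/p}\le\tau\le1,\qquad n^{-1/2}\le\lambda_0\le C\Big(\frac{\log n}n\Big)^{1/p}. \tag{4.6}$$
In particular $\lambda_0$ is bounded. Fix a constant $\theta\in(0,1]$ so small that $\theta\lambda_0\le1$ and, if $p=\infty$, also $4\theta\lambda_0\kappa^mM\le1$. Let $\lambda$ be the power of two in $(\theta\lambda_0/2,\theta\lambda_0]$. For large $n$ it belongs to $[1/n,1]$.

We claim that each of the three terms in (4.5) is at most $C\lambda_0\tau$.

For the first term, this is (4.2).

For the second, $\log(2+n\lambda^2)\le\log(2+Lh^{-m\nu})\le CL$, and $L/(n\lambda_0)=\lambda_0\tau$.

The third term vanishes if $p=\infty$. If $p<\infty$, it is at most $(4\lambda)^{p-1}(U_nH^p+PH^p)$. By Theorem A.1, almost surely $U_nH^p\le PH^p+1\le\kappa^{mp}\mu_p+1$ for large $n$. By (4.6),
$$\lambda^{p-1}\le C\lambda_0(\log n/n)^{1-2/p}\le C\lambda_0\tau.$$

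This proves the claim. Hence, almost surely for all large $n$ and all $h\in[a_n,1]$,
$$\Delta_n(h)\le Ch^{-dm}\lambda_0\tau=C\sqrt{\frac{|\log h|\vee\log\log n}{n\,h^{m(2d-\nu)}}}.\qquad\square$$

### 4.5 Proof of Corollary 2.4

*The bias.* A change of variables gives
$$\mathbb EU_n(\varphi,h,\mathbf t)=\int\big(r^{(m)}(\varphi,\cdot)\widetilde f\,\big)(\mathbf t-h\mathbf u)\prod_{j=1}^mK(u_j)\,d\mathbf u.$$
The functions $r^{(m)}(\varphi,\cdot)\widetilde f$ are essentially bounded, uniformly in $\varphi$. Use equicontinuity on $\{\|\mathbf u\|\le b_n^{-1/2}\}$ and the integrability of $K$ on the complement. This shows that the integral tends to $r^{(m)}(\varphi,\mathbf t)\widetilde f(\mathbf t)$, uniformly in $\varphi\in\mathscr F$, $\mathbf t\in\mathbf I^m$ and $h\le b_n$. In the same way, $\mathbb EU_n(1,h,\mathbf t)\to\widetilde f(\mathbf t)$ uniformly.

Since $\inf_{\mathbf I^m}\widetilde f>0$, it remains to show that
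$$\sup_{\widetilde a_n\le h\le1}\Delta_n(h)\to0\quad\text{a.s.}, \tag{4.7}$$
both for $\mathscr F$ and for the class $\{1\}$, which satisfies the same hypotheses. If $p<\infty$, Theorem 2.3 bounds this supremum by $O((\log n/n)^{1/p})$. If $p=\infty$, it gives (4.7) when $n\widetilde a_n^{\,dm}/\log n\to\infty$. To reach the weaker condition in the corollary, we integrate out one variable at a time.

*Small bandwidths in the bounded case.* Write $a=\widetilde a_n$ and $\eta_n=\sqrt{\log n/(na^d)}\to0$. Take $n$ so large that $1/n\le a^d\le1$. For $G=G_{g,h,\mathbf t}$ with $h\ge a$, let $G_j$ be obtained from $G$ by integrating out its last $m-j$ arguments. With $U_n^{(0)}G_0=PG$,
$$U_nG-PG=\sum_{j=1}^m\big(U_n^{(j)}G_j-U_n^{(j-1)}G_{j-1}\big).$$
The $j$th term is the average over $\mathbf i\in I(j-1,n)$ of
$$\Big(\prod_{r<j}K_h(t_r-X_{i_r})\Big)\,(P_{n,\mathbf i}-P)w. \tag{4.8}$$
Here $P_{n,\mathbf i}$ is the empirical measure of the $n-j+1$ observations with indices outside $\mathbf i$. The function $w$ is
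$$w(x,y)=\mathbb E\Big[g(y_1,\dots,y_{j-1},y,Y_{j+1},\dots,Y_m)\,K_h(t_j-x)\prod_{r>j}K_h(t_r-X_r)\Big],$$
with $y_r=Y_{i_r}$ substituted after the expectation is taken.

Condition on $Z_{i_1},\dots,Z_{i_{j-1}}$. Since $\mathbb E|K_h(t-X_1)|\le\|f_X\|_\infty\|K\|_1$, we have $|w(x,y)|\le C|K_h(t_j-x)|$. Therefore $\|w\|_\infty\le Ca^{-d}$ and $Pw^2\le Ca^{-d}$.

As $g$, $\mathbf t$ and $h\ge a$ vary, the integrands defining $w$ are products of a member of $\mathscr F$, members of $\mathscr K$ and a constant in $[0,a^{-dm}]$. By Section 4.1 they form a VC-type class with envelope $Ca^{-dm}$ and fixed characteristics. The same holds for the functions $w$. Indeed, by Jensen's inequality, their $L_2(Q)$-distances are at most those of the integrands under the product of $Q$, the point masses at the frozen variables, and the law of the integrated variables.

Apply Proposition 4.2(b) in degree one, with $\lambda=a^d\eta_n$ and $x=(m+1)\log n$. For large $n$ it gives
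$$\sup_w|(P_{n,\mathbf i}-P)w|\le C\eta_n$$
outside an event of probability at most $n^{-m-1}$. The same argument for the functions $|K_h(t-\cdot)|$ gives $n^{-1}\sum_i|K_h(t-X_i)|\le C$ for all $t\in\mathbb X$ and $h\ge a$, with the same exceptional probability.

There are at most $mn^{m-1}$ pairs $(j,\mathbf i)$, so the exceptional probabilities are summable in $n$. Averaging (4.8) and using (4.4), we conclude that $\sup_{h\ge a}\Delta_n(h)=O(\eta_n)$ almost surely. This proves (4.7). $\square$

## Appendix

The following classical result concerns one fixed function. It is due to Hoeffding (1961) and Berk (1966); see also de la Peña and Giné (1999, Section 4.1).

**Theorem A.1.** *Let $Z_1,Z_2,\dots$ be i.i.d. and let $\xi\ge0$ be an integrable function of $r$ observations. Then $(U_k^{(r)}\xi)_{k\ge r}$ is a reverse martingale, it converges almost surely to $\mathbb E\xi$, and*
$$\mathbb P\Big(\sup_{k\ge r}U_k^{(r)}\xi>u\Big)\le\frac{\mathbb E\xi}u,\qquad u>0.$$

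Indeed, $U_k^{(r)}\xi$ is the conditional expectation of $\xi(Z_1,\dots,Z_r)$ given the $\sigma$-field of events invariant under permutations of the first $k$ observations. These $\sigma$-fields decrease with $k$. The displayed bound is Doob's maximal inequality. The limit exists by reverse martingale convergence and is constant by the Hewitt–Savage zero-one law.
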